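# On Optimal Rejection Regions Over Networks: A Calibration-Free Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note concerns the theorem of Pournaderi and Xiang that characterizes the most powerful rejection regions in a network under asymptotic false discovery rate (FDR) control. Existing arguments for results of this kind calibrate a cutoff, so that a level set has either exactly the size of a competing region or exactly the target FDR. We show that calibration is unnecessary. One chain of inequalities shows that a level set violating the FDR constraint is larger than every region satisfying it. Optimality and uniqueness then follow together, under the original assumption and whether or not the target level can be attained. We also give short proofs of the optimality of greedy aggregation and of the convergence theorem behind proportion matching.

**Index Terms.** Distributed multiple testing, asymptotic FDR control, optimal rejection regions, Neyman–Pearson lemma.

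## I. Introduction

The false discovery rate (FDR) of Benjamini and Hochberg [1] is a standard error criterion when many hypotheses are tested together. Under mixture models [2]–[4], the FDR and power of a fixed rejection region have explicit limits, so one can ask which region is best.

For networks whose nodes have different null proportions and different alternatives, Pournaderi and Xiang answered this question in [5, Theorem 5]. Each node should reject where the posterior odds of the alternative exceed one common cutoff, and no other region does as well, up to null sets. We regard this as the main theorem of [5]. It provides the benchmark for their greedy aggregation method, whose finite-sample versions are studied in [6].

The proof in [5, Appendix B] rescales the nodes and merges them into one interval. It then finds a level set with exactly the size of a given competitor, applies the comparison of Neyman and Pearson [7], and transports optimality and uniqueness back to the network. A second route comes from the literature on the marginal FDR, following Sun and Cai [8], [9]. The shortest version known to us, and the closest to this note, is that of He, Sarkar and Zhao [10, Theorem 2.2]. Their comparison takes a few lines, but it starts from a cutoff whose FDR is exactly $\alpha$. That cutoff is treated separately, through continuity and monotonicity of the FDR in the cutoff. The same two stages appear in [11], while [12] randomizes to reach the exact level. In Lagrangian treatments [13], [14], complementary slackness plays this role. In the setting of [5] there may be no cutoff with FDR exactly $\alpha$ (see Remark 1).

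In this note we solve no equation for the cutoff. By definition, every smaller cutoff violates the FDR constraint, and this violation alone bounds the size of every competitor. The proof needs no merging map, no matching of sizes or levels, and no monotonicity or continuity of the FDR curve. Its elementary ingredients are not ours. The last step is the Neyman–Pearson inequality, and the first two inequalities in (5) are the Markov-type bound that underlies buffered probabilities of exceedance [15]. Both are proved where they are used.

Our contribution is twofold. First, we prove [5, Theorem 5] at full strength, with a lower bound on the power lost by any other feasible region. Second, we give brief proofs of slightly stronger forms of [5, Theorems 7 and 1], which support the two algorithms of that paper.

Section II describes the model. Section III contains the main theorem and its whole proof. Section IV, on which that proof does not depend, treats the two algorithms.

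## II. Background

### A. Problem Setting

A network with $N$ nodes tests $m$ hypotheses, generated i.i.d. as follows. A hypothesis belongs to node $i$ with probability $q^{(i)}>0$. Given its node, it is null with probability $r_0^{(i)}\in(0,1)$ and non-null with probability $r_1^{(i)}=1-r_0^{(i)}$. Its p-value is uniform in the first case and has CDF $F_i$ in the second. Put $r_1^*=\sum_i q^{(i)}r_1^{(i)}$. These parameters and the target level $\alpha\in(0,1)$ do not vary with $m$.

If a procedure makes $R$ rejections, $V$ of them false, and $m_1$ hypotheses are non-null, then
$$
\mathsf{FDR}=\mathbb E\Big[\frac{V}{R\vee1}\Big],\qquad \mathsf{power}=\mathbb E\Big[\frac{R-V}{m_1\vee1}\Big].
$$
The following is Assumption 7 of [5].

**Assumption 1.** Each $F_i$ vanishes at $0$ and has a continuous derivative $f_i$ on $(0,1)$, and $f_i$ has finitely many local extrema there.

### B. Feasible Regions

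A *region* is a tuple $\Gamma=(\Gamma^{(1)},\dots,\Gamma^{(N)})$ of Borel subsets of $(0,1)$, and node $i$ rejects the p-values in $\Gamma^{(i)}$. As in [6], we view $\Gamma$ as a subset of $\Omega=\{1,\dots,N\}\times(0,1)$. With $\nu$ denoting Lebesgue measure, define
$$
\mu(\Gamma)=\sum_{i=1}^N q^{(i)}r_0^{(i)}\nu(\Gamma^{(i)}),\qquad
L(i,x)=\frac{r_1^{(i)}f_i(x)}{r_0^{(i)}}\ge0,\qquad
T(\Gamma)=\int_\Gamma L\,d\mu .
$$
We call $\mu(\Gamma)$ the *size* of $\Gamma$.

**Lemma 1.** With the convention $0/0=0$, every region satisfies
$$
\lim_{m\to\infty}\mathsf{power}(\Gamma)=\frac{T(\Gamma)}{r_1^*},\qquad
\lim_{m\to\infty}\mathsf{FDR}(\Gamma)=\frac{\mu(\Gamma)}{\mu(\Gamma)+T(\Gamma)} .
$$

*Proof.* By the strong law of large numbers, $V/m\to\mu(\Gamma)$, $(R-V)/m\to T(\Gamma)$ and $m_1/m\to r_1^*$ almost surely. If $\mu(\Gamma)=0$, then $R=0$ almost surely. Bounded convergence gives both limits. $\square$

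Call $\Gamma$ *feasible* if its limiting FDR is at most $\alpha$. By Lemma 1, this means
$$
T(\Gamma)\ge b\,\mu(\Gamma),\qquad b:=\frac{1-\alpha}{\alpha}. \tag{1}
$$

## III. Optimality Without Calibration

Let $\Pi$ be the family of finite unions of disjoint open intervals in $[0,1]$, including the empty union. The problem posed in [5] is
$$
\underset{\Gamma\in\Pi^N}{\arg\max}\ \lim_{m\to\infty}\mathsf{power}(\Gamma)
\quad\text{s.t.}\quad \lim_{m\to\infty}\mathsf{FDR}(\Gamma)\le\alpha. \tag{2}
$$
With $g_i=r_0^{(i)}+r_1^{(i)}f_i$, its solution is described by
$$
\Gamma^{(i)}(t)=\Big\{x\in(0,1):\frac{g_i(x)}{r_0^{(i)}}>t+1\Big\}, \tag{3}
$$
$$
c_\alpha=\inf\Bigg\{t\ge0:\frac{\sum_i q^{(i)}r_0^{(i)}\nu(\Gamma^{(i)}(t))}{\sum_i q^{(i)}\int_{\Gamma^{(i)}(t)}g_i\,d\nu}\le\alpha\Bigg\}. \tag{4}
$$
The range $t\ge0$ and the convention $0/0=0$ are those of [5, Appendix B]. In our notation, $\Gamma(t)=\{L>t\}$, and $c_\alpha$ is the infimum of the $t\ge0$ for which $\Gamma(t)$ is feasible. Since $\Gamma(b)$ satisfies (1), we have $c_\alpha\le b$.

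**Theorem 1** ([5, Theorem 5])**.** Under Assumption 1, the region $\Gamma^*=\Gamma(c_\alpha)$ solves (2). Every other solution agrees with it at each node, up to a set of Lebesgue measure zero.

*Proof.* Write $c=c_\alpha$. Between two points where $f_i$ takes the same value there is a local extremum, so $\{L=c\}$ is finite. Since $L$ is continuous at each node, $\Gamma^*\in\Pi^N$. Moreover, $\Gamma^*$ is the increasing union of feasible regions $\Gamma(t_n)$ with $t_n\downarrow c$ (possibly $t_n=c$), so it satisfies (1).

Let $\Gamma$ be any feasible region. For $0\le t<c$,
$$
(b-t)\,\mu(\Gamma)\overset{(a)}{\le}\int_\Gamma(L-t)\,d\mu
\overset{(b)}{\le}\int_{\Gamma(t)}(L-t)\,d\mu
\overset{(c)}{<}(b-t)\,\mu(\Gamma(t)), \tag{5}
$$
where (a) holds because $\Gamma$ is feasible, (b) because $\Gamma(t)$ is the set where the integrand is positive, and (c) because $\Gamma(t)$ is not feasible. Dividing by $b-t>0$ and letting $t\uparrow c$ gives
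$$
\mu(\Gamma)\le\mu(\{L\ge c\})=\mu(\Gamma^*). \tag{6}
$$
This also holds when $c=0$, since $\{L\ge0\}=\Omega$. By (6) and $c\ge0$,
$$
T(\Gamma^*)-T(\Gamma)\ \ge\ \int_{\Gamma^*}(L-c)\,d\mu-\int_{\Gamma}(L-c)\,d\mu
\ =\ \int_{\Gamma^*\triangle\Gamma}|L-c|\,d\mu . \tag{7}
$$
The last integrand is positive outside a finite set. Hence $\Gamma$ has strictly smaller limiting power than $\Gamma^*$, unless $\Gamma^*\triangle\Gamma$ is null at every node. $\square$

The proof never used $\Gamma\in\Pi^N$, so (6) and (7) give the following.

**Corollary 1.** Under Assumption 1, $\Gamma^*$ has both the largest size and the largest limiting power among all feasible Borel regions. A feasible region $\Gamma$ loses at least $\frac1{r_1^*}\int_{\Gamma^*\triangle\Gamma}|L-c_\alpha|\,d\mu$ in limiting power.

**Remark 1.** No level set has limiting FDR exactly $\alpha$ if rejecting all of $\Omega$ has limiting FDR below $\alpha$, or if $L\le b$ everywhere. The second situation occurs for small $\alpha$ whenever the densities are bounded, as for the Cauchy statistics in [5]. An argument that starts from an exactly calibrated cutoff must treat these situations separately. The proof above includes both.

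**Remark 2.** Local extrema in Assumption 1 are meant in the usual, non-strict sense, so $f_i$ has no flat piece. The theorem needs this reading. Take $N=2$, $q^{(i)}=1/2$, $f_i\equiv1$, $r_0^{(1)}=1/4$, $r_0^{(2)}=3/4$ and $\alpha=1/3$. Then $\Gamma^*$ rejects everything at node 1 and nothing at node 2, yet adding an interval of length $1/5$ at node 2 is feasible and increases the power. On the other hand, for optimality and uniqueness among Borel regions, our proof needs only that densities exist and that $\mu(\{L=c_\alpha\})=0$.

## IV. The Two Distributed Methods

### A. Greedy Aggregation

Fix $\epsilon>0$ and put $\ell_i=\epsilon/(q^{(i)}r_0^{(i)})$. The candidate intervals of greedy aggregation at node $i$ are $((j-1)\ell_i,\,j\ell_i]$ for $1\le j\le\lfloor1/\ell_i\rfloor$. Let $\mathcal P(\alpha,\epsilon)$ be the largest limiting power of a union of candidate intervals, possibly empty, whose limiting FDR is at most $\alpha$. Let $\mathcal P^*(\alpha)=T(\Gamma^*)/r_1^*$.

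Theorem 7 of [5] states that $\liminf_{\delta\downarrow0}\liminf_{\epsilon\downarrow0}\mathcal P(\alpha+\delta,\epsilon)\ge\mathcal P^*(\alpha)$. Since $\mathcal P$ is non-decreasing in the level, this is implied by the next result, which needs no extra $\delta$.

**Theorem 2.** Under Assumption 1, $\ \liminf_{\epsilon\downarrow0}\mathcal P(\alpha,\epsilon)\ge\mathcal P^*(\alpha)$.

*Proof.* We may assume $\mu(\Gamma^*)>0$. Given $\eta>0$, we first find $\Gamma\in\Pi^N$ with
$$
T(\Gamma)>b\,\mu(\Gamma),\qquad T(\Gamma)\ge T(\Gamma^*)-\eta. \tag{8}
$$
If (1) is strict for $\Gamma^*$, take $\Gamma=\Gamma^*$. Otherwise $\int_{\Gamma^*}(L-b)\,d\mu=0$. Like $\{L=c_\alpha\}$, the set $\{L=b\}$ is finite, so $L<b$ at some point of $\Gamma^*$. Deleting a sufficiently short closed interval around that point gives (8).

Suppose $\Gamma$ consists of $J$ intervals, and let $\Gamma_\epsilon$ be the union of the candidate intervals contained in $\Gamma$. Then $\mu(\Gamma\setminus\Gamma_\epsilon)\le2J\epsilon$. As $L$ is integrable, $\mu(\Gamma_\epsilon)\to\mu(\Gamma)$ and $T(\Gamma_\epsilon)\to T(\Gamma)$. By (8), $\Gamma_\epsilon$ is feasible for small $\epsilon$, so the lower limit is at least $\mathcal P^*(\alpha)-\eta/r_1^*$. Let $\eta\downarrow0$. $\square$

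### B. Proportion Matching

Proportion matching runs the Benjamini–Hochberg (BH) procedure at an estimated level $\hat\alpha_m\in(0,1]$. For ordered p-values $P_{(1)}\le\dots\le P_{(m)}$ and $P_{(0)}=0$, its threshold is
$$
\hat\tau_m=\frac{\hat\alpha_m\hat k}{m},\qquad \hat k=\max\{0\le k\le m:P_{(k)}\le\hat\alpha_mk/m\}.
$$
We use the standard description of this threshold as a last crossing of the empirical CDF $\widehat G$ [16], on which the limit theorems of [17] are also built. We also use the Dvoretzky–Kiefer–Wolfowitz inequality [18]: for an i.i.d. sample of size $m$ from any CDF $G$ and every $x>0$,
$$
\mathbb P\big(\|\widehat G-G\|_\infty>x\big)\le2e^{-2mx^2}. \tag{9}
$$

**Theorem 3.** Let the p-values be i.i.d. with CDF $G$, let $\tilde\alpha\in(0,1)$, and put $\tau=\sup\{t\in[0,1]:\tilde\alpha G(t)=t\}$. Suppose $G$ is differentiable at $\tau$ (from the right if $\tau=0$) with $G'(\tau)\ne1/\tilde\alpha$. If $|\hat\alpha_m-\tilde\alpha|=\mathcal O(t_m)$ almost surely, where $t_m\to0$, then
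$$
|\hat\tau_m-\tau|=\mathcal O\big(t_m\vee m^{-1/2}(\log m)^{1/2}\big)\quad\text{a.s.}
$$

*Proof.* On $[0,1]$ define $\psi(t)=\tilde\alpha G(t)-t$ and $\hat\psi(t)=\hat\alpha_m\widehat G(t)-t$. Then $\hat\tau_m$ is the largest point where $\hat\psi\ge0$. Indeed, $\widehat G(\hat\tau_m)\ge\hat k/m$. Conversely, if $\hat\psi(t)\ge0$ and $k=m\widehat G(t)$, then $P_{(k)}\le t\le\hat\alpha_mk/m$, so $k\le\hat k$ and $t\le\hat\tau_m$.

The function $\psi$ is upper semicontinuous and $\psi(0)\ge0>\psi(1)$, so there is a largest point where $\psi\ge0$. This point is a zero of $\psi$ because $G$ is non-decreasing, and therefore it equals $\tau$. Thus $\psi<0$ on $(\tau,1]$, and the nonzero derivative $\psi'(\tau)$ is negative. Using the derivative near $\tau$ and semicontinuity away from it, we find $\kappa,\eta>0$ such that
$$
\frac{\psi(t)}{t-\tau}\le-\kappa\qquad\text{for all }t\in[0,1]\setminus\{\tau\}\text{ with }t\ge\tau-\eta. \tag{10}
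$$

Now $\|\hat\psi-\psi\|_\infty\le d_m:=|\hat\alpha_m-\tilde\alpha|+\|\widehat G-G\|_\infty$. Suppose $d_m\le\kappa\eta$. By (10), $\hat\psi<0$ to the right of $\tau+d_m/\kappa$, and $\hat\psi(\tau-d_m/\kappa)\ge0$ if that point is non-negative. Hence $|\hat\tau_m-\tau|\le d_m/\kappa$. Finally, (9) with $x=(\log m/m)^{1/2}$ and the Borel–Cantelli lemma show that $d_m$ has the stated order almost surely. $\square$

**Remark 3.** Taking $G(t)=r_0t+(1-r_0)F(t)$ gives [5, Theorem 1]. The exponent of the logarithm improves from $3/2$ to $1/2$, and differentiability is needed only at $\tau$.

## V. Conclusion

We have shown that the optimal rejection regions in a network can be identified without calibrating a cutoff. The optimal region is the largest feasible one, as inequality (5) shows directly from the definition of the cutoff. The Neyman–Pearson inequality then yields optimality, uniqueness and a bound on the loss of power in one step.
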